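\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[,]{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lqs}{\lambda^{\mathrm{QS}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{\bf An Exact Isoperimetric Bound for SLOPE and High-Dimensional Facet-Transitive Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-spherical OSCAR (QS-OSCAR) weights bring the unit ball of the SLOPE penalty as close to a sphere as possible in the ratio of circumradius to inradius.
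This study determines how much rounder the ball can be made in the ratio $V$ of its volume to that of its inscribed ball, which is also its isoperimetric quotient.
In dimension $p$, QS-OSCAR has $V=(\log p)^{(1/2+o(1))p}$.
The minimum over all weights is shown to be $\{\frac{\pi}{4}\log p-\frac{\pi}{8}\log\log p+O(1)\}^{1/4}$, and it is attained only by the multiples of one recursively defined sequence.
The trade-off between the radius ratio and $V^{1/p}$ is found exactly in the limit $p\to\infty$.
The main result is that no other symmetry group does better.
For all sufficiently large $p$, the optimal SLOPE ball is, up to similarity, the unique minimizer of the isoperimetric quotient among all facet-transitive convex polytopes in $\R^p$.
The proof of this result uses the classification of finite simple groups.
\end{abstract}

\section{Introduction}
This study asks how nearly spherical the contour surface of a sorted $L_1$ penalty can be.
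SLOPE \citep{bogdan2015}, also known as OWL \citep{zeng2014}, estimates a regression vector $\beta\in\R^p$ by adding to the square loss the penalty
\[
J_\lambda(\beta)=\sum_{i=1}^p\lambda_i|\beta|_{(i)},\qquad \lambda_1\ge\cdots\ge\lambda_p\ge0,\quad\lambda_1>0,
\]
where we sort in decreasing order, $|\beta|_{(1)}\ge\cdots\ge|\beta|_{(p)}$.
Constant weights give the Lasso, and linear weights give OSCAR \citep{bondell2008}.
Along with an exact path algorithm for SLOPE, \citet{nomura2020} introduced the quasi-spherical OSCAR (QS-OSCAR) weights $\lqs_i=\sqrt i-\sqrt{i-1}$.
Theorem~2 of that paper shows that, up to scale, they alone minimize the ratio $\rho(\lambda)$ of the circumradius to the inradius of the ball $B_\lambda=\{J_\lambda\le1\}$.
The minimum is $\rho_p=\|\lqs\|\sim\frac12\sqrt{\log p}$.

The circumradius depends only on the farthest vertices.
The classical measure of roundness for a whole body $K$ is its isoperimetric quotient
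\[
V(K)=\frac{\area(\partial K)^p}{p^p\,\omega_p\vol(K)^{p-1}}\ \ge1,
\]
where $\omega_p$ is the volume of the Euclidean unit ball.
There are two ways to improve on QS-OSCAR in this measure.
One is to change the weights.
The other is to replace the signed permutations, which underlie SLOPE, by another finite orthogonal group.
The second gives all \emph{facet-transitive} polytopes, that is, the convex polytopes whose symmetries act transitively on their facets.
They are the dice that are fair by symmetry \citep{diaconis1989}.
For these polytopes, $V(K)$ is the ratio of the volume of $K$ to that of its inscribed ball.

The volume of $B_\lambda$ has a known product formula, which appears in \citet{dolezalova2020} for Lorentz spaces and in \citet{sepehri2016} as the normalizing constant of a prior.
\citet{kabluchko2023} and \citet{matzberger2026} studied the asymptotic geometry of Lorentz balls with power weights.
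For general groups, \citet{green2020} bounded the width of transitive sets, and \citet{sah2021} extended the bound.
By polarity, Green's theorem implies that every facet-transitive polytope has radius ratio at least $c\sqrt{\log p}$.
It concerns one direction and does not control the volume.
We know of no earlier solution of the isoperimetric problem for SLOPE balls or for facet-transitive polytopes in high dimensions.

This study solves the first problem for every $p$ and the second for all sufficiently large $p$.
Theorem~\ref{thm:slope} identifies the optimal weights $\lambda^*$.
Their quotient is asymptotic to $(\frac\pi4\log p)^{1/4}$, whereas that of QS-OSCAR is superexponential in $p$.
The recursion for $\lambda^*$ turns out to be that of the ``many interacting worlds'' oscillator of \citet{hall2014}, whose Gaussian limit was proved by \citet{mckeague2016} and quantified by \citet{chen2023}.
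Theorem~\ref{thm:trade} gives the limiting trade-off between $\rho$ and $V^{1/p}$ for SLOPE.

Theorem~\ref{thm:main} then shows that, for large $p$, every facet-transitive polytope not similar to $B_{\lambda^*}$ has a strictly larger quotient.
The delicate competitors sort the lengths of pairs of coordinates.
Our lower bound for them has the same leading term as the SLOPE optimum, and the comparison is decided by the second term.
All results concern the geometry of the penalty, and no claim is made about estimation error.

\section{Optimal weights for SLOPE}
This section expresses $V$ as a Gaussian integral and minimizes it over the weights.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants, and $g$ denotes a standard Gaussian vector in the space at hand.
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

The symmetry group $G$ of a facet-transitive polytope $K$ is finite and fixes the centroid, which we take as the origin.
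Hence, for some $x\ne0$,
\begin{equation}\label{polytope}
K=\{\beta: J(\beta)\le1\},\qquad J(\beta)=\max_{\gamma\in G}\langle\gamma x,\beta\rangle .
\end{equation}
Every facet is at distance $1/\|x\|$ from the origin.
Thus $\area(\partial K)=p\|x\|\vol(K)$ and $V(K)=\|x\|^p\vol(K)/\omega_p$.

For any finite group $G\subset O(p)$ and any $x\in\R^p$, define
\[
M(G,x)=\E\exp\{\tfrac12\dist(g,Gx)^2\}\in[1,\infty].
\]
In the setting of \eqref{polytope}, we have $\dist(g,Gx)^2=\|g\|^2+\|x\|^2-2J(g)$ and $\int e^{-J}=p!\vol(K)$.
Therefore $M(G,x)=(2\pi)^{-p/2}e^{\|x\|^2/2}p!\vol(K)$.
When $K$ is scaled so that $\|x\|^2=p$, this identity and Stirling's formula give
\begin{equation}\label{VM}
V(K)=\kappa_pM(G,x),\qquad \kappa_p=\frac{(2\pi p/e)^{p/2}}{p!\,\omega_p}=\frac{1+O(1/p)}{\sqrt2}.
\end{equation}

The ball $B_\lambda$ has the form \eqref{polytope} with $x=\lambda$ and the group $\Gamma_p$ of signed permutations.
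Let $\Lambda_k=\lambda_1+\cdots+\lambda_k$, and let $1_k$ be the indicator vector of $\{1,\dots,k\}$.
The part of $B_\lambda$ where $\beta_1\ge\cdots\ge\beta_p\ge0$ is the simplex with vertices $0$ and $1_k/\Lambda_k$, $1\le k\le p$.
The ball consists of $2^pp!$ such simplices, so $\vol(B_\lambda)=2^p/\prod_k\Lambda_k$.
Consequently,
\begin{equation}\label{product}
V(B_\lambda)=\frac{2^p\|\lambda\|^p}{\omega_p\prod_k\Lambda_k},\qquad
M(\Gamma_p,\lambda)=(2/\pi)^{p/2}p!\,e^{F(\lambda)},
\end{equation}
where $F(\lambda)=\frac12\|\lambda\|^2-\sum_{k=1}^p\log\Lambda_k$.

\subsection{The minimum and its asymptotics}
\begin{theorem}\label{thm:slope}
For each $p$, exactly one positive sequence $\lambda^*_1,\dots,\lambda^*_p$ satisfies
\begin{equation}\label{recursion}
\lambda^*_k-\lambda^*_{k+1}=\frac1{\lambda^*_1+\cdots+\lambda^*_k}\quad(k=1,\dots,p),\qquad\lambda^*_{p+1}=0 .
\end{equation}
It has $\|\lambda^*\|^2=p$.
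The quotient $V(B_\lambda)$ takes its minimum $V_p$ exactly at the positive multiples of $\lambda^*$, and, as $p\to\infty$,
\[
V_p^4=\frac\pi4\log p-\frac\pi8\log\log p+O(1).
\]
\end{theorem}

\begin{proof}
On the open convex set where all $\Lambda_k>0$, the function $F$ is $1$-strongly convex.
It tends to infinity at the boundary and at infinity, so it has one critical point $\lambda^*$, which is its minimizer.
The equations $\nabla F=0$ read $\lambda^*_i=\sum_{k\ge i}1/\Lambda^*_k$.
They are equivalent to \eqref{recursion}, and they show that $\lambda^*$ is positive and decreasing.
They also give
\begin{equation}\label{pairing}
\langle\lambda,\lambda^*\rangle=\sum_{k=1}^p\Lambda_k/\Lambda^*_k\qquad\text{for every }\lambda,
\end{equation}
and hence $\|\lambda^*\|^2=p$.
The claim about minimizers now follows from \eqref{VM} and \eqref{product}.
Moreover, $V_p=\kappa_pM_p$, where $M_p=M(\Gamma_p,\lambda^*)=\min_xM(\Gamma_p,x)$.
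It remains to prove
\begin{equation}\label{Mp}
M_p^4=\pi\log p-\frac\pi2\log\log p+O(1).
\end{equation}

First, we solve a continuous version of \eqref{recursion}.
Put $N=2p+1$ and, for $0<t<N$,
\[
q(t)=\Phi^{-1}(1-t/N),\qquad L(t)=N\varphi(q(t)),\qquad h(t)=L(t)/t .
\]
Then $L(0+)=0$, $L(N-t)=L(t)$, $L'=q$ and $L''=-1/L$.
A standard normal variable conditioned to exceed $q$ has mean $h$ and variance $1-h(h-q)$.
Thus $h$ is decreasing, and on $(0,N/2]$, where $q\ge0$, we have
\begin{equation}\label{mills}
0\le h-q\le1/h,\qquad0\le h^2-q^2\le2,\qquad h\ge\sqrt{2/\pi}.
\end{equation}
By definition,
\begin{equation}\label{logh}
\log h(t)=\log(N/t)-\tfrac12\log(2\pi)-\tfrac12q(t)^2,
\end{equation}
so $h^2+\log h^2=2\log(N/t)+O(1)$ on this interval.
It follows that
\begin{equation}\label{h1}
h(1)^2=2\log p-\log\log p+O(1).
\end{equation}
It also follows that $L(t)\asymp t\sqrt{\log(N/t)}$ and $|L'(t)|\le CL(t)/t$.
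By symmetry, these two bounds extend to $0<t\le p+1$.

Next, we show that $b_k=L(k)-L(k-1)$, $1\le k\le p$, is nearly optimal.
Its partial sums are $L(k)$, and the same formula gives $b_{p+1}=0$.
Hence $\nabla F(b)=\sum_{k=1}^pe_k1_k$, where
\[
e_k=b_k-b_{k+1}-\frac1{L(k)}=\int_{-1}^1(1-|s|)\left\{\frac1{L(k+s)}-\frac1{L(k)}\right\}ds .
\]
Since $(1/L)''=(2L'^2+1)/L^3\le C/(t^2L)$, we have $|e_k|\le Ck^{-3}\{\log(N/k)\}^{-1/2}$ for $k\ge2$.
This also holds for $k=1$, because $(1-|s|)/L(1+s)\le1/h(2)$.
Splitting the sum at $k=\sqrt N$, we obtain $\|\nabla F(b)\|\le\sum_k\sqrt k|e_k|\le C/\sqrt{\log p}$.
Strong convexity yields
\begin{equation}\label{near}
0\le F(b)-F(\lambda^*)\le C/\log p,\qquad\|b-\lambda^*\|^2\le C/\log p .
\end{equation}
The same splitting gives $\sum_{k=1}^pL(k)^{-2}=O(1/\log p)$.

Finally, we evaluate $F(b)$.
The number $b_k$ is the mean of $q$ on $[k-1,k]$.
For $2\le k\le p+1$, the variance of $q$ on this interval is at most $L(k-1)^{-2}$.
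For $k=1$ it is at most $2/q(1)^2$, since the normal overshoot above $q(1)$ is stochastically smaller than an exponential variable of rate $q(1)$.
Using $\int_0^Nq^2=N$ and symmetry, we get
\[
\tfrac12\|b\|^2=N/4+O(1/\log p).
\]
Let $\psi=\log h$, so that $\sum_k\log L(k)=\log p!+\sum_k\psi(k)$.
By \eqref{mills}, on $(0,N/2]$,
\[
|\psi'|=\frac{h-q}{th}\le\frac1{th^2},\qquad|\psi''|=\frac{|h^2-q^2-1|}{L^2}\le\frac1{L^2}.
\]
The first bound gives $|\psi(t)-\psi(1)|\le|\log t|/h(1)^2$ for $t\le1$.
The second controls the midpoint rule on $[1/2,N/2]$.
Together they give
\[
\sum_{k=1}^p\psi(k)=\int_0^{N/2}\psi-\tfrac12\psi(1)+O(1/\log p).
\]
By \eqref{logh}, the integral equals $\frac N4\{1+\log(2/\pi)\}$.
Substituting into \eqref{product} and using \eqref{near}, we find
$M_p=(\pi/2)^{1/4}h(1)^{1/2}\{1+O(1/\log p)\}$.
Now \eqref{h1} gives \eqref{Mp}.
\end{proof}

\begin{remark}
By \eqref{near}, $\lambda^*$ is close to a sequence of averaged normal quantiles.
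It therefore resembles the Benjamini--Hochberg weights of \citet{bogdan2015} with target level one.
For $p=2$ it gives the regular octagon, as QS-OSCAR does.
\end{remark}

\section{Comparison with quasi-spherical OSCAR}
Put $v(\lambda)=V(B_\lambda)^{1/p}$ and $v_p=V_p^{1/p}$, so that $v_p\to1$.
Formula \eqref{product} and Stirling's formula show that $v$ tends to $\sqrt{2e/\pi}\approx1.32$ for the Lasso and to $\sqrt{e^3/(6\pi)}\approx1.03$ for OSCAR with $\lambda_i=p-i$.
In contrast,
\[
v(\lqs)\sim\sqrt{2/\pi}\,\rho_p\sim\sqrt{\frac{\log p}{2\pi}} .
\]
The next theorem shows that the two measures of roundness necessarily conflict.
Their limiting trade-off is a quarter circle, traced by mixtures of the two optimal sequences.

\begin{theorem}\label{thm:trade}
Let $\theta_p=1+2\sqrt2/\rho_p$, which tends to $1$.
Every SLOPE weight sequence satisfies
\[
\left(\frac{\rho_p}{\rho(\lambda)}\right)^2+\left(\frac{v_p}{v(\lambda)}\right)^2\le\theta_p .
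\]
Conversely, for $0\le\alpha\le\pi/2$, the weights $\lambda=(\cos\alpha)\lqs/\rho_p+(\sin\alpha)\lambda^*/\sqrt p$ satisfy
\[
\frac{\rho_p}{\rho(\lambda)}\ge\frac{\cos\alpha}{\sqrt{\theta_p}},\qquad\frac{v_p}{v(\lambda)}\ge\frac{\sin\alpha}{\sqrt{\theta_p}}.
\]
\end{theorem}

\begin{proof}
The decomposition of $B_\lambda$ into simplices gives
\begin{equation}\label{two}
\frac1{\rho(\lambda)}=\frac1{\|\lambda\|}\min_k\frac{\Lambda_k}{\sqrt k},\qquad
\frac{v_p}{v(\lambda)}=\frac{\sqrt p}{\|\lambda\|}\prod_{k=1}^p\left(\frac{\Lambda_k}{\Lambda^*_k}\right)^{1/p}.
\end{equation}
First, the unit vectors $u=\lqs/\rho_p$ and $w=\lambda^*/\sqrt p$ are nearly orthogonal.
Indeed, \eqref{pairing} gives $\Lambda^*_p=\sum_kk/\Lambda^*_k\ge p^2/(2\Lambda^*_p)$, so $\Lambda^*_k\ge k\Lambda^*_p/p\ge k/\sqrt2$.
Using \eqref{pairing} again,
\[
0\le\langle u,w\rangle=\frac1{\rho_p\sqrt p}\sum_{k=1}^p\frac{\sqrt k}{\Lambda^*_k}\le\theta_p-1 .
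\]

Next, let $\|\lambda\|=1$ and put $\lqs_{p+1}=0$.
Since $\Lambda_k\ge\sqrt k/\rho(\lambda)$, summation by parts gives
\[
\langle\lambda,\lqs\rangle=\sum_k\Lambda_k(\lqs_k-\lqs_{k+1})\ge\rho_p^2/\rho(\lambda).
\]
Thus $\rho_p/\rho(\lambda)\le\langle\lambda,u\rangle$.
The inequality of arithmetic and geometric means, with \eqref{pairing} and \eqref{two}, gives $v_p/v(\lambda)\le\langle\lambda,w\rangle$.
The first claim follows from $\langle\lambda,u\rangle^2+\langle\lambda,w\rangle^2\le1+\langle u,w\rangle$.

For the mixture, we have $\|\lambda\|^2\le\theta_p$, $\Lambda_k\ge(\cos\alpha)\sqrt k/\rho_p$ and $\Lambda_k\ge(\sin\alpha)\Lambda^*_k/\sqrt p$.
The second claim follows from \eqref{two}.
\end{proof}

\begin{remark}
With $\alpha=\pi/4$, increasing the radius ratio of QS-OSCAR by the factor $\sqrt2+o(1)$ reduces $v$ from order $\sqrt{\log p}$ to $\sqrt2+o(1)$.
No weights with $\rho(\lambda)\sim\rho_p$ keep $v$ bounded.
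\end{remark}

\section{Optimality among facet-transitive polytopes}
This section compares $M(G,x)$ with $M_p$ for every finite group $G$.
We treat groups that permute orthogonal planes, then primitive groups, and then the general case.

\subsection{Groups that permute planes}
The following bound lacks the negative term of \eqref{Mp}.
Its proof is a discrete form of the change of measure that evaluates quadratic Gaussian functionals through a differential equation \citep{cameron1945}.

\begin{lemma}\label{lem:planes}
Let $R_1\ge\cdots\ge R_n$ be the sorted lengths of $n$ independent standard Gaussian vectors in $\R^2$.
For all large $n$ and every $z\in\R^n$,
\[
\left\{\E\exp\left(\tfrac12\|R-z\|^2\right)\right\}^4\ge\pi\log n-C .
\]
\end{lemma}

\begin{proof}
By the representation of exponential order statistics \citep{renyi1953}, we may write
\[
R_k=\sqrt{2(t_k+Z_k)},\qquad t_k=\sum_{j=k}^n\frac1j,\qquad Z_k=\sum_{j=k}^n\frac{W_j-1}j,
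\]
with independent standard exponential variables $W_j$.
Put $Z_{n+1}=0$ and $\varepsilon=\sum_{k=1}^nk^{-3/2}/t_k$.
We have $t_k\ge\log(n/k)$ and $t_k\ge(n+1-k)/n$.
Splitting the sum at $\sqrt n$ and $n/2$ gives $\varepsilon=O(1/\log n)$.

First, we define the change of measure.
Let
\[
f(t)=\frac1{\sqrt\pi}\int_0^\infty e^{-s}s^{-1/2}\sqrt{s+t}\,ds .
\]
As an average of square roots, $f$ is increasing and concave, with $f(t)\ge\sqrt t$ and $f(t+t')\le f(t)+\sqrt{t'}$.
Also $f(0)=\pi^{-1/2}$.
Integrating the derivative of $e^{-s}\sqrt{s/(s+t)}$ over $s>0$ gives $2t(f'-f'')=f$.
Hence $a=f'/f$ is positive and decreasing, and
\begin{equation}\label{riccati}
-a'=\frac1{2t}+a^2-a,\qquad a(t)\le\min\left\{\frac1{2t},\frac1{\sqrt t}\right\}.
\end{equation}
Put $a_k=a(t_k)$ and $u_k=a_kZ_{k+1}$.
Since $Z_{k+1}\ge-t_k$, we have $u_k\ge-1/2$.
Let $Q$ be the law under which $W_n,W_{n-1},\dots,W_1$ are drawn in this order, with $W_k$ conditionally exponential of mean $1+u_k$.
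Its relative entropy with respect to the original law is $\sum_k\E_Q\{u_k-\log(1+u_k)\}$.
Moreover, $u-\log(1+u)\le u^2/2+|u|^3$ for $u\ge-1/2$.
Jensen's inequality under $Q$ therefore gives
\begin{equation}\label{gibbs}
2\log\E e^{\|R-z\|^2/2}\ge\sum_{k=1}^n\left(\Var_QR_k-\E_Qu_k^2-2\E_Q|u_k|^3\right).
\end{equation}
The right side does not involve $z$.

Next, we bound moments under $Q$, writing $\|\cdot\|_4$ for the $L^4(Q)$ norm.
There are independent centered standard exponential variables $\xi_k$ such that
\begin{equation}\label{chain}
Z_k=(1+a_k/k)Z_{k+1}+(1+u_k)\xi_k/k .
\end{equation}
Thus $\E_QZ_k=\E_Qu_k=0$, and $Z_k=\sum_{j\ge k}\Pi_{kj}(1+u_j)\xi_j/j$ is a sum of martingale differences, where
\[
\Pi_{kj}=\prod_{k\le i<j}(1+a_i/i)\le\frac{f(t_k)}{f(t_j)}\le1+\sqrt{\pi(t_k-t_j)}\le C(j/k)^{1/4}.
\]
We claim that
\begin{equation}\label{moments}
\|Z_k\|_4^2\le\frac{C\min(1,t_k)}k,\qquad\|u_k\|_4^2\le\frac C{k(1+t_k)^2}.
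\end{equation}
Suppose that $\|u_j\|_4\le1$ for all $j\ge k$, as holds for $k=n$.
Burkholder's inequality gives $\|Z_k\|_4^2\le C\sum_{j=k}^n(j/k)^{1/2}j^{-2}$, which implies the first bound for $k$.
By \eqref{riccati}, the second bound follows for $k-1$.
Its right side is at most $1$ for large $n$, uniformly in $k$, so downward induction proves \eqref{moments}.

Put $\mu_k=\E_QZ_k^2$.
The inequality $|\sqrt{1+s}-1-s/2|\le s^2/2$ for $s\ge-1$ shows that $R_k$ differs from $\sqrt{2t_k}+Z_k/\sqrt{2t_k}$ by at most $Z_k^2t_k^{-3/2}$.
Hence $\Var_QR_k\ge\mu_k/(2t_k)-C\|Z_k\|_4^3/t_k^2$.
By \eqref{gibbs} and \eqref{moments},
\begin{equation}\label{linear}
2\log\E e^{\|R-z\|^2/2}\ge\sum_{k=1}^n\frac{\mu_k}{2t_k}-\sum_{k=1}^{n-1}a_k^2\mu_{k+1}-C\varepsilon .
\end{equation}

Finally, we evaluate the right side.
Equation \eqref{chain} gives $\mu_k\ge(1+2a_k/k)\mu_{k+1}+k^{-2}$.
Multiplying by $ka_k$ and summing, we obtain
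\begin{equation}\label{telescope}
\sum_{k=1}^n\frac{a_k}k\le a_1\mu_1+\sum_{k=1}^{n-1}\left\{(k+1)a_{k+1}-ka_k-2a_k^2\right\}\mu_{k+1}.
\end{equation}
Since $t_k-t_{k+1}=1/k$, the mean value theorem and \eqref{riccati} give
\[
0\le k(a_{k+1}-a_k)\le\frac1{2t_{k+1}}+a_{k+1}^2-a_k\le\frac2{t_{k+1}} .
\]
The expression in braces in \eqref{telescope} is therefore at most
\[
\frac1{2t_{k+1}}-a_k^2+(a_{k+1}-a_k)(1+2a_{k+1}).
\]
By \eqref{riccati} and \eqref{moments}, the last term times $\mu_{k+1}$ is at most $C/(k^2t_{k+1})$.
Also $a_1\le1/(2t_1)$.
Thus the right side of \eqref{linear} is at least $\sum_ka_k/k-C\varepsilon$.
Since $a$ is decreasing,
\[
\sum_{k=1}^n\frac{a_k}k+\varepsilon\ge\sum_{k=2}^n\frac{a_k}{k-1}\ge\log\frac{f(t_1)}{f(t_n)}\ge\log\frac{\sqrt{\log n}}{\pi^{-1/2}+n^{-1/2}} .
\]
We conclude that $4\log\E e^{\|R-z\|^2/2}\ge\log(\pi\log n)-C/\log n$, which proves the lemma.
\end{proof}

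\subsection{Primitive groups}
Call a finite group $H\subset O(d)$ \emph{primitive} if it permutes no orthogonal decomposition of $\R^d$ into two or more nonzero subspaces.
The real isotypic components of a normal subgroup are orthogonal and are permuted by $H$.
For primitive $H$ there is therefore only one.
The complex constituents of a normal subgroup are then copies of one representation and its conjugate, and each is faithful.

In particular, an abelian normal subgroup is cyclic.
It lies in $\{\pm I\}$ or acts by scalars for a complex structure, and the latter requires $d$ to be even.
For $d\ge2$, each of its orbits lies on a circle centered at the origin.

We use the following facts, the first two of which rest on the classification of finite simple groups.
\begin{itemize}
\item[(i)] Every finite simple group $T$ has two generators \citep{aschbacher1984}, so $|\Aut T|\le|T|^2$.
\item[(ii)] A nonabelian, nonalternating finite simple group with a nontrivial complex projective representation of degree at most $d$ has order at most $\exp(C\log^2d)$. This follows from the degree bounds of \citet{landazuri1974}.
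\item[(iii)] For large $m$, we have $\Aut\Alt(m)=\Sym(m)$. Every nontrivial irreducible representation of degree less than $m(m-3)/2$ of a perfect central extension of $\Alt(m)$ is the standard representation of $\Alt(m)$ on the vectors with zero sum \citep{schur1911,rasala1977}.
\end{itemize}
The next lemma is a real version of Proposition~4.2 of \citet{green2020} and follows the method of \citet{collins2008}.
We give a proof because real primitivity does not imply complex primitivity.

\begin{lemma}\label{lem:structure}
For large $d$, every primitive $H\subset O(d)$ satisfies one of the following.
\begin{itemize}
\item[(a)] It has an abelian normal subgroup of index at most $e^d$.
\item[(b)] The space $\R^d$ can be identified with the $m\times k$ matrices with zero column sums, where $k\le C\log^2d$, so that each element of $H$ acts as $z\mapsto\sigma zU$ with $\sigma\in\Sym(m)$ and $U\in O(k)$.
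\end{itemize}
\end{lemma}

\begin{proof}
Let $A$ be a maximal abelian normal subgroup.
Its centralizer $H_0$ has index at most $2$, because $H$ permutes the at most two characters of $A$ that occur, and they are faithful.
Let $S/A$ be the product of the minimal normal subgroups of $H/A$ contained in $H_0/A$.
Write
\[
S/A=S_0/A\times T_1\times\cdots\times T_r,
\]
with $S_0/A$ abelian and the $T_i$ nonabelian simple.
The centralizer of $S$ in $H_0$ is $A$.
Otherwise it would contain the preimage of one of those minimal normal subgroups, and this preimage would be abelian, contrary to maximality.
Maximality also shows that $S_0$ has center $A$.
Since $S_0/A$ is abelian, a faithful irreducible representation of $S_0$ has degree $|S_0/A|^{1/2}$.
Hence $|S_0/A|\le d^2$.

Let $E_i$ be the commutator subgroup of the preimage of $T_i$.
The $E_i$ are commuting perfect central extensions of the $T_i$, and $H$ permutes them.
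A faithful irreducible constituent of their product is a tensor product of representations of the $E_i$ of degrees $d_i\ge2$.
Thus $\prod_id_i\le d$ and $r\le\log_2d$.

The group $H_0/A$ acts faithfully on $S$ and trivially on $A$.
The kernel of its action on $S/A$ embeds in $\operatorname{Hom}(S/A,A)$, which has at most $d^2$ elements.
The group $S_0/A$ can be generated by $2\log_2d$ or fewer elements.
By (i),
\[
|H/A|\le2d^2\,|\Aut(S/A)|\le\exp(C\log^2d)\prod_i|T_i|^2 .
\]
If (a) fails, then $\log|T_i|\ge d/(4\log d)$ for some $i$.
By (ii), $T_i=\Alt(m)$ with $m\ge d/(4\log^2d)$.
By (iii), $E_i=\Alt(m)$ and $d_i=m-1>\sqrt d$.
There can be only one such factor, so $E_i$ is normal in $H$.
Consequently, $\R^d$ is a sum of $k=d/(m-1)$ standard representations.
Each element of $H$ acts on $E_i$ as conjugation by some $\sigma\in\Sym(m)$.
After multiplication by $\sigma^{-1}$ it commutes with $E_i$, and Schur's lemma gives the form in (b).
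\end{proof}

We also use a consequence of Gaussian concentration.
If $D_1,\dots,D_s$ are nonnegative $1$-Lipschitz functions of $g$ with $\E D_i^2\ge\delta\ge1$, then
\begin{equation}\label{conc}
\E\min_iD_i\ge\sqrt{\delta-1}-\sqrt{2\log s}.
\end{equation}
Indeed, each $D_i-\E D_i$ is sub-Gaussian with variance parameter $1$.

\begin{lemma}\label{lem:primitive}
As $d\to\infty$, uniformly over primitive $H\subset O(d)$ and $x\in\R^d$,
\[
\E\dist(g,Hx)^2\ge(1-o(1))\log\log d .
\]
\end{lemma}

\begin{proof}
We may assume $\|x\|\le2\sqrt d$, since otherwise the expectation is at least $d$.
In case (a) of Lemma~\ref{lem:structure}, $Hx$ lies on at most $e^d$ circles of radius $\|x\|$.
In case (b), a net of $O(k)$ in the operator norm shows that $Hx$ is within distance $1$ of at most $(C\sqrt d)^{k^2}$ orbits of $\Sym(m)$.

First, consider case (a), or case (b) with $k\ge3$, where $m\le d/3+1$.
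Then $Hx$ is within distance $1$ of at most $d^{0.4d}$ points.
A ball of radius $t$ has Gaussian measure at most $(et^2/d)^{d/2}$.
A union bound gives $\dist(g,Hx)\ge d^{0.1}/2-1$ with probability tending to $1$.

Next, let $k\le2$, and let $\zeta$ be an $m\times k$ standard Gaussian matrix.
For $z$ with zero column sums, orthogonal decomposition gives
\[
\E\dist(g,\Sym(m)z)^2=\E\min_\sigma\|\zeta-\sigma z\|^2-k .
\]
For $k=2$, \citet{talagrand2018} proved that $\E\min_\sigma\|\zeta-\sigma\zeta'\|^2\ge c\log^2m$ for large $m$, where $\zeta'$ is an independent copy of $\zeta$.
By the triangle inequality, $\E\min_\sigma\|\zeta-\sigma z\|^2\ge(c/4)\log^2m$ for every $z$.
Applying \eqref{conc} with $s=O(d^2)$ gives $\E\dist(g,Hx)\ge c\log d$.

Finally, let $k=1$.
Then $Hx$ lies in two orbits of $\Sym(m)$, and $\E\min_\sigma\|\zeta-\sigma z\|^2$ is at least the sum of the variances of the order statistics of $\zeta$.
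By \eqref{conc}, it suffices to show that this sum is at least $\log\log m-C$.
Estimates of this kind are classical \citep[see][]{bobkov2019}, and we include a short proof.

The $i$th smallest entry is $\Phi^{-1}(U)$ with $U\sim\operatorname{Beta}(i,m+1-i)$.
Put $I=\varphi\circ\Phi^{-1}$.
Integration by parts gives $\operatorname{Cov}(U,\Phi^{-1}(U))=\Var(U)\,\E\{1/I(U')\}$, where $U'\sim\operatorname{Beta}(i+1,m+2-i)$.
Since $I$ is concave, the Cauchy--Schwarz and Jensen inequalities give
\[
\Var\Phi^{-1}(U)\ge\frac{i(m+1-i)}{(m+1)^2(m+2)}\,I\!\left(\frac{i+1}{m+3}\right)^{-2}.
\]
With the standard bound $I(u)\le u\sqrt{2\log(1/u)}$, the sum over $i\le m/2$ is at least $\frac12\log\log m-C$.
The upper half contributes the same amount by symmetry.
\end{proof}

The next lemma allows many orbits to be handled at once.
For large $d$, it rests on a weak form of the small-ball estimates of \citet{paouris2012}, which we prove directly.

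\begin{lemma}\label{lem:small}
For every $d\ge3$, primitive $H\subset O(d)$, $x\in\R^d$ and $t>0$,
\[
\Prob\{\dist(g,Hx)\le t\}\le Ct^3 .
\]
\end{lemma}

\begin{proof}
We may assume $t\le1$.
Choose $d_0$ so that the expectation in Lemma~\ref{lem:primitive} is at least $6$ for $d\ge d_0$.
For $d<d_0$, Jordan's theorem gives an abelian normal subgroup of bounded index.
Thus $Hx$ has boundedly many points if $d=3$, and it lies on boundedly many circles centered at the origin if $d\ge4$.
The $t$-neighborhood of such a circle has Gaussian measure at most $Ct^{d-1}$.
This proves the claim for $d<d_0$.

For $d\ge d_0$, let $Y$ be $g$ conditioned on the Voronoi cell of $x$ in $Hx$.
The cells are convex and are permuted transitively by $H$.
Hence $Y$ is log-concave, and any $H$-invariant function has the same law at $Y$ as at $g$.
In particular, $\|Y-x\|$ has the law of $\dist(g,Hx)$.
The covariance matrix $\Sigma$ of $Y$ satisfies
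\[
\operatorname{tr}\Sigma=\E\|Y-\E Y\|^2\ge\E\dist(g,H\,\E Y)^2\ge6 .
\]
A standard Gaussian vector conditioned on a convex set has covariance at most the identity \citep{brascamp1976}.
An orthonormal eigenbasis of $\Sigma$ can therefore be split into three sets $\mathcal E_1,\mathcal E_2,\mathcal E_3$, each with eigenvalue sum at least $1$.

Take independent random signs $s_e$, and define $T:\R^d\to\R^3$ by $(Tz)_i=\sum_{e\in\mathcal E_i}s_e\langle e,z\rangle$.
For fixed signs, $TY$ is log-concave in $\R^3$ with covariance at least the identity.
Its density is therefore bounded by an absolute constant.
For fixed $z$, the mean of $\|Tz\|^2$ is $\|z\|^2$.
By Markov's inequality,
\[
\tfrac12\Prob\{\|Y-x\|\le t\}\le\Prob\{\|T(Y-x)\|\le\sqrt2\,t\}\le Ct^3 .\qedhere
\]
\end{proof}

\subsection{The exact bound}
\begin{theorem}\label{thm:main}
There is $p_0$ such that, for $p\ge p_0$, every facet-transitive convex polytope $K\subset\R^p$ with nonempty interior satisfies $V(K)\ge V_p$.
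Equality holds if and only if $K$ is similar to $B_{\lambda^*}$.
\end{theorem}

\begin{proof}
We prove that, for large $p$, every finite $G\subset O(p)$ and every $x\in\R^p$ satisfy $M(G,x)\ge M_p$.
We also prove that the inequality is strict unless $G\subset\Gamma_p$ in some orthonormal basis.

First, let $G$ be irreducible on $\R^p$.
Choose an orthogonal decomposition permuted by $G$ with as many nonzero blocks as possible.
By irreducibility, $G$ permutes the $n$ blocks transitively, and each has dimension $d=p/n$.
Let $H$ be the group induced on the first block by its stabilizer.
It is primitive, since the translates of a decomposition of that block would give a finer decomposition of $\R^p$.

If $d=1$, then $G\subset\Gamma_p$ and $M(G,x)\ge M(\Gamma_p,x)\ge M_p$.

If $d=2$, then all points of $Gx$ have the same sorted vector $z$ of block lengths.
Taking sorted block lengths is a $1$-Lipschitz map, so $\dist(g,Gx)\ge\|R-z\|$.
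Lemma~\ref{lem:planes} and \eqref{Mp} give $M(G,x)^4\ge\pi\log p-C>M_p^4$ for large $p$.

If $d\ge3$, then the projection of $Gx$ onto the first block is a union of orbits $Hx_1,\dots,Hx_n$, one for each coset of the stabilizer.
Summing over the blocks and using transitivity, we get
\[
\E\dist(g,Gx)^2\ge n\,\E\min_{j\le n}\dist(g_1,Hx_j)^2,
\]
where $g_1$ is the first block of $g$.
By Lemma~\ref{lem:small} and a union bound, all $n$ distances exceed $cn^{-1/3}$ with probability at least $1/2$.
The right side is thus at least $cn^{1/3}$.
For large $p$, this exceeds $\log\log p$ when $n\ge(\log\log p)^4$.
For smaller $n$, we have $\log\log d\sim\log\log p$ and $\log n=o(\log\log p)$.
Lemma~\ref{lem:primitive} and \eqref{conc} then bound the right side below by $(1-o(1))\log\log p$.
In both ranges, Jensen's inequality gives $M(G,x)\ge(\log p)^{1/2-o(1)}>M_p$.

Next, suppose that $\R^p$ is an orthogonal sum of $s\ge2$ irreducible subspaces.
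Let $G_i$, $x_i$ and $g_i$ be the corresponding restrictions and components.
The $g_i$ are independent, and $\dist(g,Gx)^2\ge\sum_i\dist(g_i,G_ix_i)^2$.
Hence
\[
M(G,x)\ge\prod_{i=1}^sM(G_i,x_i).
\]
Each orbit lies on a sphere, so each factor is at least $\exp(\frac12\Var\|g_i\|)$.
This is at least $e^c$, because the variance is positive in every dimension and tends to $1/2$.
If $s\ge\log p$, then $M(G,x)\ge p^c>M_p$.
Otherwise some component has dimension $p'\ge p/\log p$.
The irreducible case gives $M(G,x)\ge e^cM_{p'}$.
This exceeds $M_p$ for large $p$, since $M_{p'}/M_p\to1$ by \eqref{Mp}.

Finally, write $K$ as in \eqref{polytope} with $\|x\|^2=p$.
Then \eqref{VM} gives $V(K)\ge V_p$, and equality forces $G\subset\Gamma_p$ in some orthonormal basis.
In that case $K\supset B_\lambda$, where $\lambda$ lists the absolute coordinates of $x$ in decreasing order.
Since $\|\lambda\|=\|x\|$, we have $V(K)\ge V(B_\lambda)\ge V_p$.
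Equality requires $K=B_\lambda$ and, by Theorem~\ref{thm:slope}, $\lambda=\lambda^*$.
Conversely, $B_{\lambda^*}$ is facet-transitive and attains $V_p$.
\end{proof}

\begin{remark}
Some restriction on $p$ is necessary, because regular polygons approach the disk.
The lower bound also comes from symmetry and not from the number of facets.
The unit sphere has an $O(1/p)$-net with at most $2^pp!$ points.
The tangent hyperplanes at these points bound a polytope of circumradius $1+O(p^{-2})$, which has $V=1+O(1/p)$.
\end{remark}

\section{Conclusion}
This study determined how far the quasi-spherical design of SLOPE can be improved in the isoperimetric sense.
Replacing the QS-OSCAR weights by the solution of \eqref{recursion} lowers the quotient from $(\log p)^{(1/2+o(1))p}$ to $(1+o(1))(\frac\pi4\log p)^{1/4}$.
Mixtures of the two sequences attain the limiting trade-off with the radius ratio.
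All these weights are monotone, so the path algorithm of \citet{nomura2020} applies to them.

In sufficiently high dimensions, no other facet-transitive polytope improves on the optimal SLOPE ball.
We have not estimated the threshold $p_0$.
The proof compares $\log\log p$ with unspecified constants, so finding the least dimension from which Theorem~\ref{thm:main} holds would need a finer argument.

\end{document}
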